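\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\PP}{\mathrm{P}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Song--Wang characterization of normally nonexpansive
proximal operators: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
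Song and Wang proved that five properties of a proper lower semicontinuous convex
function $f$ on a Hilbert space are equivalent: its proximal operator $\PP_f$ has
modulus of averagedness below $1/2$; $f$ is Lipschitz smooth; $f^*$ is strongly convex;
$\PP_{f^*}$ is a contraction; $\PP_f$ is a bi-Lipschitz homeomorphism. We prove this by
one cycle of elementary implications. The central step derives strong convexity of $f^*$
from a lower Lipschitz bound on $\PP_f$, using only the definitions of these two objects.
The Baillon--Haddad theorem, the duality of smoothness and strong convexity, and the
theory of maximally monotone operators are not needed. A second use of the same step
gives the exact constants.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 47H09; Secondary 47H05, 52A41.

\noindent\textbf{Keywords:} Baillon--Haddad theorem, Carlier's inequality, modulus of
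averagedness, proximal operator, strong convexity.}

\section{Introduction}

In this paper,
\[
X \text{ is a real Hilbert space,}
\]
its inner product and norm are $\scal{\cdot}{\cdot}$ and $\|\cdot\|$, and $\Id$ is its
identity map. A map $T:X\to X$ is \emph{nonexpansive} if it is $1$-Lipschitz, and a
\emph{Banach contraction} if it is $q$-Lipschitz for some $q<1$.

\begin{definition}[modulus of averagedness \cite{BBM,SW}]
Let $T:X\to X$ be nonexpansive. For $k\in[0,1]$, call $T$ $k$-averaged if
$T=(1-k)\Id+kN$ for some nonexpansive $N:X\to X$. The infimum of all such $k$ is the
modulus of averagedness $k(T)$. If $k(T)<1/2$, then $T$ is called normally nonexpansive.
\end{definition}

We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. The
proximal operator, conjugate and subdifferential of $f\in\Gamma_0(X)$ are
\begin{gather*}
\PP_f x:=\operatorname*{argmin}_{y\in X}\big(f(y)+\tfrac12\|y-x\|^2\big),\qquad
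f^*(u):=\sup_{x\in\dom f}\big(\scal{x}{u}-f(x)\big),\\
\partial f(x):=\{u\in X\mid(\forall y\in X)\ f(y)\geqslant f(x)+\scal{u}{y-x}\}.
\end{gather*}

\begin{definition}
Let $f\in\Gamma_0(X)$ and $L,\mu\geqslant0$. Call $f$ $L$-smooth if it has an
$L$-Lipschitz Fr\'echet gradient on all of $X$, and $\mu$-strongly convex if
$f-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

Because of the identity
\begin{equation}\label{e:id}
(1-t)\|a\|^2+t\|b\|^2=\|(1-t)a+tb\|^2+t(1-t)\|a-b\|^2,
\end{equation}
a function $g$ is $\mu$-strongly convex exactly when, for all $u,v\in X$ and $t\in(0,1)$,
\begin{equation}\label{e:sc}
(1-t)g(u)+tg(v)\geqslant g\big((1-t)u+tv\big)+\tfrac\mu2\,t(1-t)\|u-v\|^2.
\end{equation}

The main theorem of Song and Wang \cite[Theorem 5.4]{SW} says that $\PP_f$ is normally
nonexpansive precisely when $f$ is Lipschitz smooth, and lists three more equivalent
conditions. Their proof first characterizes normally nonexpansive resolvents, through
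Minty's theorem and Yosida regularization. It then invokes the maximal monotonicity of
$\partial f$, the Baillon--Haddad theorem \cite{BH}, the duality of smoothness and strong
convexity \cite[Theorem 18.15]{BC}, and a characterization of contractive proximal
operators from \cite{LWY}.

The resolvent part can be shortened with a result of Bauschke, Moursi and Wang
\cite{BMW}; compare \cite[Proposition 3.12]{LSW}. The Baillon--Haddad theorem and the
duality then remain to be proved. The short proof of both by Bauschke and Combettes
\cite[Theorem 2.1]{BC10} passes through the convexity of $\frac L2\|\cdot\|^2-f$,
biconjugation, infimal convolution and the gradient of the Moreau envelope. The proof of
the former by D.~and G.~Wachsmuth \cite{WW} integrates $\nabla f$ along segments. Can
one bypass these theorems by working with $\PP_f$ in place of $\nabla f$?

\emph{Our goal is to show that one can. Comparing the minimizer $\PP_f(x+u)$ with the
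single competitor $x$ turns a lower Lipschitz bound on $\PP_f$ into strong convexity of
$f^*$ (Lemma~\ref{l:key}). This closes a cycle whose other implications need only the
basic properties of $\PP_f$, the Banach fixed-point theorem, and completing a square.}

The inequality produced by this comparison is a weak form of one due to Carlier
\cite{Ca}. The other implications use familiar devices, which are credited where they
occur. We have not found Lemma~\ref{l:key}, with its direct proof, or the
self-improvement argument of Lemma~\ref{l:sharp} in the literature.

Section~\ref{s:bij} contains the preliminaries and the bijective theorem of \cite{SW}.
The main theorem is proved in Section~\ref{s:prox}. The last two sections are
supplements on which that proof does not depend: Section~\ref{s:exact} finds the exact
constants, and Section~\ref{s:res} treats resolvents.

\section{Bijective theorem}\label{s:bij}

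\subsection{Auxiliary results}

The following is all the convex analysis that the main theorem requires.

\begin{fact}[Moreau \cite{Mo}; see also \cite{BC}]\label{f:moreau}
Let $f\in\Gamma_0(X)$. Then:
\begin{enumerate}
\item $\PP_f:X\to X$ is well defined, and $p=\PP_fx\Leftrightarrow x-p\in\partial f(p)$.
\item $f^*\in\Gamma_0(X)$ and $\PP_f+\PP_{f^*}=\Id$.
\item $\Id-2\PP_f$ is nonexpansive.
\end{enumerate}
\end{fact}

\begin{remark}
Items (ii) and (iii) follow quickly from (i). If $p=\PP_fx$ and $u=x-p$, then
$f^*(v)\geqslant\scal{p}{v}-f(p)=f^*(u)+\scal{p}{v-u}$ for all $v$. So $f^*$ is proper and
$p\in\partial f^*(u)$, that is, $u=\PP_{f^*}x$. If $a=\PP_fx-\PP_fy$ and $b=x-y-a$, then
two subgradient inequalities add up to $\scal{a}{b}\geqslant0$, that is,
$\|b-a\|\leqslant\|b+a\|$.
\end{remark}

\subsection{Contractive perturbations of the identity}

The argument of this subsection already appears in \cite[Corollary 6.6 and Remark 6.7]{SW}.

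\begin{lemma}\label{l:banach}
Let $T:X\to X$ be nonexpansive.
\begin{enumerate}
\item $\Id-T$ is $2k(T)$-Lipschitz.
\item If $\Id-T$ is $q$-Lipschitz with $0\leqslant q<1$, then $T$ is bijective and
$T^{-1}$ is $(1-q)^{-1}$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): If $T=(1-k)\Id+kN$ with $N$ nonexpansive, then $\Id-T=k(\Id-N)$ is $2k$-Lipschitz.
Take the infimum over $k$.

(ii): The solutions of $Tx=v$ are the fixed points of the contraction
$x\mapsto v+(\Id-T)x$, so there is exactly one. The triangle inequality gives
$\|Tx-Ty\|\geqslant(1-q)\|x-y\|$.
\end{proof}

\begin{theorem}[{bijective theorem \cite[Theorem 2.12]{SW}}]\label{t:bij}
Every normally nonexpansive operator is a bi-Lipschitz homeomorphism of $X$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{l:banach} with $q=2k(T)$.
\end{proof}

\section{Proximal operator}\label{s:prox}

\subsection{Auxiliary results}

The first lemma is the central step.

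\begin{lemma}[strong convexity from a lower Lipschitz bound]\label{l:key}
Let $f\in\Gamma_0(X)$ and $m>0$. Suppose that
\begin{equation}\label{e:lower}
(\forall x\in X)(\forall y\in X)\quad\|\PP_fx-\PP_fy\|\geqslant m\|x-y\|.
\end{equation}
Then $f^*$ is $m^2$-strongly convex.
\end{lemma}

\begin{proof}
Let $x\in\dom f$, $u\in X$ and $p=\PP_f(x+u)$. By minimality,
$f(p)+\frac12\|p-x-u\|^2\leqslant f(x)+\frac12\|u\|^2$. Expanding the square gives
\begin{equation}\label{e:carlier}
f^*(u)\geqslant\scal{p}{u}-f(p)\geqslant\scal{x}{u}-f(x)+\tfrac12\|\PP_f(x+u)-x\|^2.
\end{equation}
Average \eqref{e:carlier} at two points $u,v$, with the same $x$ and with weights $1-t$
and $t$, where $t\in(0,1)$. The vectors $a=\PP_f(x+u)-x$ and $b=\PP_f(x+v)-x$ satisfy
$\|a-b\|\geqslant m\|u-v\|$, so \eqref{e:id} yields
\[
(1-t)f^*(u)+tf^*(v)\geqslant\scal{x}{(1-t)u+tv}-f(x)+\tfrac{m^2}{2}\,t(1-t)\|u-v\|^2.
\]
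The supremum over $x\in\dom f$ is \eqref{e:sc} with $g=f^*$ and $\mu=m^2$.
\end{proof}

\begin{remark}
Carlier \cite{Ca} proved that \eqref{e:carlier} holds even without the factor $1/2$; see
also \cite{BSW}. The weaker form suffices here and needs no subgradient. For the general
link between strong convexity and remainders in the Fenchel--Young inequality, see
\cite[Section 2.2]{Carlen}.
\end{remark}

The second lemma is the standard rule for the proximal operator of a quadratic
perturbation. A similar representation, of $\nabla f$, is used in
\cite[Theorem 2.1(v)]{BC10}.

\begin{lemma}[completing the square]\label{l:square}
Let $f\in\Gamma_0(X)$, and let $f^*$ be $\mu$-strongly convex with $\mu\geqslant0$. Put
$q:=1/(1+\mu)$ and $h(w):=q^{-1}\big(f^*(qw)-\frac\mu2\|qw\|^2\big)$. Then
$h\in\Gamma_0(X)$ and
\begin{equation}\label{e:rep}
\PP_f=\Id-q\PP_h=\big(1-\tfrac q2\big)\Id+\tfrac q2(\Id-2\PP_h).
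\end{equation}
In particular, $\PP_f$ is $(q/2)$-averaged.
\end{lemma}

\begin{proof}
The function $h$ is convex by assumption, and proper and lower semicontinuous because
$f^*$ is. Since $(1+\mu)q^2=q$,
\[
f^*(qw)+\tfrac12\|qw-x\|^2=q\big(h(w)+\tfrac12\|w-x\|^2\big)+\tfrac{1-q}2\|x\|^2.
\]
Minimizing over $w$ gives $\PP_{f^*}x=q\PP_hx$. Now use Fact~\ref{f:moreau}(ii) for $f$
and Fact~\ref{f:moreau}(iii) for $h$.
\end{proof}

\subsection{Characterization of normal proximal operators}

Conditions (i)--(v) below are those of \cite[Theorem 5.4]{SW}, in the same order.
Condition (vi) is added as the entry to Lemma~\ref{l:key}.

\begin{theorem}[Song--Wang]\label{t:main}
For $f\in\Gamma_0(X)$, the following are equivalent:
\begin{enumerate}
\item $k(\PP_f)<1/2$.
\item $f$ is $L$-smooth for some $L>0$.
\item $f^*$ is $\mu$-strongly convex for some $\mu>0$.
\item $\PP_{f^*}$ is a Banach contraction.
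\item $\PP_f$ is a bi-Lipschitz homeomorphism of $X$.
\item $\PP_f$ satisfies \eqref{e:lower} for some $m>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(iv)$\Rightarrow$(v)'': Since $\PP_{f^*}=\Id-\PP_f$, these are the two
parts of Lemma~\ref{l:banach}.

``(v)$\Rightarrow$(ii)'': The map $G:=\PP_f^{-1}-\Id$ is $L$-Lipschitz for some $L>0$,
and $Gx\in\partial f(x)$ for every $x\in X$ by Fact~\ref{f:moreau}(i). So $f$ is finite,
and the subgradient inequalities at $x$ and $y$ give
\[
0\leqslant f(y)-f(x)-\scal{Gx}{y-x}\leqslant\scal{Gy-Gx}{y-x}\leqslant L\|y-x\|^2.
\]
Hence $G$ is the Fr\'echet gradient of $f$.

``(ii)$\Rightarrow$(vi)'': A gradient vanishes at a minimizer, so
$x=(\Id+\nabla f)(\PP_fx)$ for all $x$. Hence $\|x-y\|\leqslant(1+L)\|\PP_fx-\PP_fy\|$.

``(vi)$\Rightarrow$(iii)'': This is Lemma~\ref{l:key}.

``(iii)$\Rightarrow$(i)'': Lemma~\ref{l:square} gives $k(\PP_f)\leqslant1/(2+2\mu)<1/2$.
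\end{proof}

\section{Computing the modulus of averagedness}\label{s:exact}

The constant $m^2$ in Lemma~\ref{l:key} is not optimal, but the lemma improves itself.
Here we need one more standard fact, the Fenchel--Moreau identity $h^{**}=h$ for
$h\in\Gamma_0(X)$; see \cite[Chapter 13]{BC}.

\begin{lemma}[self-improvement]\label{l:sharp}
If $f\in\Gamma_0(X)$ satisfies \eqref{e:lower} with $m\in(0,1)$, then $f^*$ is
$m/(1-m)$-strongly convex.
\end{lemma}

\begin{proof}
Since \eqref{e:sc} is preserved under limits in $\mu$, there is a largest
$\mu\in[0,m/(1-m)]$ for which $f^*$ is $\mu$-strongly convex. Take $q$ and $h$ from
Lemma~\ref{l:square}, and suppose that $\mu<m/(1-m)$, that is, $1-q<m$. By \eqref{e:rep}
and Fact~\ref{f:moreau}(ii),
\[
q\PP_{h^*}=\PP_f-(1-q)\Id.
\]
So $\PP_{h^*}$ satisfies \eqref{e:lower} with the constant $\varepsilon:=(m-1+q)/q>0$. By
Lemma~\ref{l:key}, $h=h^{**}$ is $\varepsilon^2$-strongly convex. Then
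$f^*=qh(\cdot/q)+\frac\mu2\|\cdot\|^2$ is $(\mu+\varepsilon^2/q)$-strongly convex,
contrary to the choice of $\mu$.
\end{proof}

\begin{theorem}[exact constants]\label{t:exact}
Let $f\in\Gamma_0(X)$, $L>0$ and $q:=L/(1+L)$. The following are equivalent:
\begin{enumerate}
\item $k(\PP_f)\leqslant q/2$.
\item $f$ is $L$-smooth.
\item $f^*$ is $1/L$-strongly convex.
\item $\PP_{f^*}$ is $q$-Lipschitz.
\item $\PP_f$ is bijective and $\PP_f^{-1}$ is $(1+L)$-Lipschitz.
\item $\PP_f$ satisfies \eqref{e:lower} with $m=1/(1+L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l:banach} gives (i)$\Rightarrow$(iv)$\Rightarrow$(v), and (v) contains (vi).
Lemmas~\ref{l:sharp} and~\ref{l:square} give (vi)$\Rightarrow$(iii)$\Rightarrow$(i). The
implication (ii)$\Rightarrow$(vi) was shown, with this constant, in the proof of
Theorem~\ref{t:main}. If (iv) and (v) hold, that proof also shows that $f$ has the
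Fr\'echet gradient $\PP_f^{-1}-\Id=\PP_{f^*}\circ\PP_f^{-1}$, which is Lipschitz with
constant $q(1+L)=L$.
\end{proof}

\begin{corollary}[{\cite[Theorem 6.15]{SW}}]
Let $f\in\Gamma_0(X)$. If $f$ is Lipschitz smooth and $\ell$ is the least Lipschitz
constant of $\nabla f$, then $k(\PP_f)=\ell/(2+2\ell)$. Otherwise $k(\PP_f)=1/2$.
\end{corollary}

\begin{proof}
We have $k(\PP_f)\leqslant1/2$ by Fact~\ref{f:moreau}(iii), and $L\mapsto L/(2+2L)$ is an
increasing bijection of $(0,+\infty)$ onto $(0,1/2)$. Let $L$ vary in the equivalence
(i)$\Leftrightarrow$(ii) of Theorem~\ref{t:exact}.
\end{proof}

\section{Resolvent}\label{s:res}

We finish with the companion result for resolvents. Let $A:X\rightrightarrows X$ be
maximally monotone. By Minty's theorem \cite[Proposition 23.8]{BC}, $J_A:=(\Id+A)^{-1}$ is
a single-valued $\frac12$-averaged map defined on all of $X$. The operator $A$ is
\emph{cocoercive} if, for some $\mu>0$,
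\begin{equation}\label{e:coco}
(\forall(x,u)\in\gra A)(\forall(y,v)\in\gra A)\quad
\scal{x-y}{u-v}\geqslant\mu\|u-v\|^2.
\end{equation}
The next computation is due to Bauschke, Moursi and Wang \cite[Section 3]{BMW}.

\begin{lemma}\label{l:bmw}
Let $\mu>0$ and $k:=1/(2+2\mu)$. Then $J_A$ is $k$-averaged if and only if \eqref{e:coco}
holds.
\end{lemma}

\begin{proof}
Define $N$ by $J_A=(1-k)\Id+kN$. Every point of $X$ has the form $x+u$ with
$(x,u)\in\gra A$, and $N(x+u)=x+u-u/k$ for each such pair. For two pairs $(x,u)$ and
$(y,v)$, put $a=x-y$ and $b=u-v$. Then
\[
\|a+b\|^2-\|a+b-b/k\|^2=\tfrac2k\big(\scal{a}{b}-\mu\|b\|^2\big).
\]
So $N$ is nonexpansive exactly when \eqref{e:coco} holds.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.18]{SW}}]\label{t:res}
We have $k(J_A)<1/2$ if and only if $A$ is a cocoercive single-valued map defined on all
of $X$.
\end{theorem}

\begin{proof}
The condition $k(J_A)<1/2$ means that $J_A$ is $k$-averaged for some $k\in(0,1/2)$, since
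the only $0$-averaged map, $\Id$, is $k$-averaged for every $k$. By Lemma~\ref{l:bmw}, it
is therefore equivalent to cocoercivity of $A$. When it holds, $J_A$ is bijective by
Theorem~\ref{t:bij}, so $A=J_A^{-1}-\Id$ is single-valued on all of $X$.
\end{proof}

\begin{remark}
The Baillon--Haddad theorem is now a consequence. If $f\in\Gamma_0(X)$ is $L$-smooth with
$L>0$, then $\PP_f$ is $L/(2+2L)$-averaged by Theorem~\ref{t:exact}(iii) and
Lemma~\ref{l:square}. The proof of Lemma~\ref{l:bmw} applies to $J_{\partial f}=\PP_f$ by
Fact~\ref{f:moreau}(i), and gives \eqref{e:coco} for $\nabla f$ with $\mu=1/L$.
\end{remark}

\begin{example}
Let $A$ be the rotation of $\RR^2$ through $\pi/2$. Then $J_A=(\Id-A)/2$ multiplies all
distances by $1/\sqrt2$. Yet $\scal{x}{Ax}=0$ for all $x$, so $k(J_A)=1/2$ by
Theorem~\ref{t:res}. Thus the implication (vi)$\Rightarrow$(i) of Theorem~\ref{t:main}
fails for general resolvents, which lack the minimizing property used in
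Lemma~\ref{l:key}.
\end{example}

\end{document}
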